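\documentclass[11pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\boldsymbol{F}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\Obs}{\boldsymbol{O}}
\newcommand{\obs}{\boldsymbol{o}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Sensing Capacity for Markov Random Fields:\\ A Short Proof and a Correction of the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rachlin, Negi and Khosla gave a lower bound on the sensing capacity of randomly placed noisy sensors of fixed range that observe a binary pairwise Markov random field on a torus. This paper derives the bound from one chain of information inequalities, applied to a sample from the posterior. The proof needs no union bound, no counting of type classes and no error exponent. The bound must be evaluated at the actual typical type of the field. The closed form originally given for that type is wrong, and an example shows that it leads to rates that are not achievable. With this correction we obtain the bound multiplied by the number of positions that a sensor covers, a factor that cannot be increased in general.
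\end{abstract}

\section{Introduction}

We study how many randomly placed noisy sensors suffice to reconstruct a spatially correlated environment up to a prescribed fraction of errors. The environment is a binary Markov random field on a grid, and each sensor reports on a small disc of it. The sensing capacity $C(D)$ is the largest number of grid positions per sensor at which the fraction of errors can be kept below $D$, with probability tending to one as the grid grows.

The network acts as an encoder whose messages are fields. Two features make it hard to analyze: the messages have unequal probabilities, and similar messages receive similar codewords. We handle both with a symmetry. Let the decoder return a sample $\G$ from the posterior law of the true field $\F$. Then $\F$ and $\G$ are exchangeable, even after conditioning on a decoding error, so $\G$ fits the sensor readings as well as $\F$ does. Fitting each reading takes a definite amount of information, and the total is essentially at most $H(\G|\F)$. The first quantity is the numerator of the capacity bound, and the second gives its denominator.

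Rachlin, Negi and Khosla introduced sensing capacity in \cite{RNK04} and stated the bound for Markov random fields in \cite{RNK05}. Their proof adapts Gallager's method \cite{Gallager}. It takes a union bound for the MAP decoder, groups the competing fields by joint type, counts each group, and differentiates the resulting exponent. The longer paper \cite{RNK09} keeps this scheme and outlines it for two-dimensional fields. We know of no other proof. Related work treats linear observation models \cite{Aeron} and partial support recovery \cite{Scarlett}.

Our ingredients are known in other settings. Decoding by posterior sampling is used for achievability proofs by Yassaee, Aref and Gohari \cite{Yassaee}, and its symmetry is the Nishimori identity (see \cite{Barbier}). Conditioning on an event, at a cost in divergence that is logarithmic in its probability, appears in Csisz\'ar \cite{Csiszar} and Marton \cite{Marton}. Tyagi and Watanabe \cite{Tyagi} condition on correct decoding to prove converses, whereas we condition on an error. Splitting the information in an estimate among individual samples is familiar from generalization bounds \cite{Bu}. The extra factor comes from Shearer's inequality \cite{Shearer}, whose chain-rule proof \cite{Radhakrishnan} we include. Our contribution is to combine these into a proof of the capacity bound. No result of \cite{RNK04,RNK05,RNK09} is used.

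The statement in \cite{RNK05} needs one correction. It evaluates the bound at the typical field type, but identifies that type with a normalized local weight, which is not typical in general. We prove the bound without this identification. Section~\ref{sec:model} describes the model, and Section~\ref{sec:theorem} states and proves the theorem. Section~\ref{sec:examples} shows by examples that the extra factor is sharp and that the correction is necessary.

\section{Sensor Network Model}\label{sec:model}

The model is that of \cite{RNK05}. Logarithms are to base $2$. We write $H$ for entropy, $H_2$ for the binary entropy function and $D(\cdot\|\cdot)$ for divergence.

A \emph{target field} $\f$ assigns a bit $f_h$ to each position $h$ of a $k\times k$ torus. The \emph{quintuplet} at $h$ lists the bits $t_1,\dots,t_4$ at the four neighbors of $h$ and the center bit $t_5=f_h$. Given strictly positive $P_F$ and $P_{F|F'}$, define a distribution on quintuplets and a distribution on fields by
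\begin{equation}\label{eq:mrf}
q(t)=\frac1W P_F(t_5)\prod_{r=1}^4P_{F|F'}(t_5|t_r),
\qquad
P_{\F}(\f)=\frac1Z\prod_h q(\text{quintuplet of $\f$ at $h$}),
\end{equation}
where $W$ and $Z$ are normalizing constants. The true field $\F$ has law $P_{\F}$.

A sensor of range $c$ at position $h$ covers the window $\mathcal S_{c,h}$ of positions within Euclidean distance $c$ of $h$. We take $k>2c$. Then every window has the same size $m=|\mathcal S_c|$, independent of $k$, and every position lies in exactly $m$ windows. Let $\f[h]\in\{0,1\}^m$ be the pattern of $\f$ in $\mathcal S_{c,h}$.

There are $n$ sensors. Their locations $L_1,\dots,L_n$ are uniform, and independent of each other and of $\F$. Sensor $\ell$ has ideal output $X_\ell=\Psi(\F[L_\ell])$, where $\Psi$ is an arbitrary fixed function. Its reading $Y_\ell$ is obtained by passing $X_\ell$ through a discrete memoryless channel $P_{Y|X}$. The decoder knows the network, so it sees $\Obs=(O_1,\dots,O_n)$, where $O_\ell=(L_\ell,Y_\ell)$. Given $\F=\f$, the $O_\ell$ are i.i.d.\ with law
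\[
p_{\f}(h,y)=k^{-2}P_{Y|X}\big(y\,|\,\Psi(\f[h])\big).
\]

Fix a distortion $D\in[0,1]$. The decoder errs if its estimate differs from $\F$ in at least $Dk^2$ positions. The error probability $P_e$ is averaged over the field, the locations and the noise. A rate $R>0$ is \emph{achievable} if the best decoder has $P_e\to0$ whenever $k\to\infty$ and $k^2/n\to R$. The \emph{sensing capacity} $C(D)$ is the supremum of the achievable rates, or $0$ if there are none. We may analyze a randomized decoder, since choosing the best estimate for each value of $\Obs$ does at least as well.

\section{Sensor Network Capacity Theorem}\label{sec:theorem}

The bound is expressed through the types of \cite{RNK05}, which we now recall. Until Theorem~\ref{thm:zero} we assume $c\ge1$, so that each window contains the quintuplet at its center.

\emph{The field type.} The field type $\phi(\f)$ is the law of the quintuplet of $\f$ at a uniform position. If $\phi(\F)\to\phi^*$ in probability as $k\to\infty$, then $\phi^*$ is the \emph{typical type}. To avoid assuming that this limit exists, call a closed convex set $\Phi^*$ of distributions \emph{typical} if the Euclidean distance from $\phi(\F)$ to $\Phi^*$ tends to $0$ in probability. The set of all distributions is always typical. The case considered in \cite{RNK05} is $\Phi^*=\{\phi^*\}$.

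\emph{The sensor types.} Let $L$ be a uniform position. The sensor type $\gamma(\f)$ is the law of $\f[L]$, and the joint type of two fields $\f_i,\f_j$ is the law of $(\f_i[L],\f_j[L])$. Let $\Lambda$ be the closure of the set of all joint types, over all $k$. This compact set is convex. Indeed, given two pairs of fields, repeat the first periodically over $\lfloor\theta k\rfloor$ rows of a large torus and the second over the other rows. Only $O(k)$ windows meet a seam, so the joint type tends to the mixture with weights $\theta$ and $1-\theta$.

For a law $\lambda$ on pairs of patterns $(t,u)$, let $\gamma_i,\gamma_j$ be the laws of $t,u$, and let $\phi_i,\phi_j$ be the laws of their central quintuplets. Let $\delta(\lambda)=\lambda_{(0)(1)}+\lambda_{(1)(0)}$ be the probability that their center bits differ.

The bound compares two joint laws of an ideal output and a reading:
\[
P^{\gamma}(x,y)=\sum_{t:\,\Psi(t)=x}\gamma(t)\,P_{Y|X}(y|x),
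\qquad
Q^{\lambda}(x,y)=\sum_{t,u:\,\Psi(t)=x}\lambda(t,u)\,P_{Y|X}(y|\Psi(u)).
\]
Its numerator is $N(\lambda)=D(P^{\gamma_i}\|Q^\lambda)$, and its denominator is
\begin{equation}\label{eq:denom}
\Delta(\lambda)=H(\lambda)-H(\gamma_i)
+\big[H(\phi_i)+D(\phi_i\|q)\big]-\big[H(\phi_j)+D(\phi_j\|q)\big].
\end{equation}
Each bracket has the form $-\sum_t\phi(t)\log q(t)$ and so is linear in $\lambda$. For the joint type of $\f_i,\f_j$, the difference of the brackets is $k^{-2}\log\big(P_{\F}(\f_j)/P_{\F}(\f_i)\big)$.

\begin{theorem}[Pairwise MRF, $c\ge1$]\label{thm:main}
For the field \eqref{eq:mrf}, any typical set $\Phi^*$ and any $D\in[0,1]$,
\begin{equation}\label{eq:main}
C(D)\ \ge\ m\,C_{LB}(D)\ \ge\ C_{LB}(D),
\qquad\text{where}\qquad
C_{LB}(D)=\inf_{\substack{\lambda\in\Lambda:\ \phi_i\in\Phi^*,\\ \delta(\lambda)>D,\ \Delta(\lambda)>0}}
\frac{N(\lambda)}{\Delta(\lambda)}
\end{equation}
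and an empty infimum is $+\infty$.
\end{theorem}

For $\Phi^*=\{\phi^*\}$, the inequality $C(D)\ge C_{LB}(D)$ is Theorem~1 of \cite{RNK05}, with one difference. That paper also asserts that $\phi^*=q$, and therefore omits the term $D(\phi^*\|q)$ from \eqref{eq:denom}. Whenever the assertion holds, \eqref{eq:main} contains the printed statement. Section~\ref{sec:examples} shows what goes wrong when it fails. Letting $\lambda$ range over all distributions, or admitting $\delta(\lambda)=D$ or negative denominators, can only lower the infimum, so those versions of \eqref{eq:main} follow too.

\medskip
\noindent\emph{Proof.}
Let $R>0$ be a rate that is not achievable. We must show that $C_{LB}(D)\le R/m$. Note that $D<1$, because at $D=1$ a uniformly random guess errs with probability $2^{-k^2}$.

\smallskip
\emph{Step 1: Condition on an error.}
Let the decoder draw its estimate $\G$ from the posterior law of $\F$ given $\Obs$. The joint law
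\[
P(\f,\g,\obs)=P_{\Obs}(\obs)\,P_{\F|\Obs}(\f|\obs)\,P_{\F|\Obs}(\g|\obs)
\]
is unchanged by exchanging the two fields or permuting the sensors, and so is the error event. Since $R$ is not achievable, this event has probability at least some $\epsilon>0$ along a sequence with $k\to\infty$ and $k^2/n\to R$. Let $\tilde P$ be $P$ conditioned on it. Then $\tilde P$ has both symmetries, and
\begin{equation}\label{eq:dom}
\tilde P\le P/\epsilon .
\end{equation}
Below, the expectation $\tilde E$ and all entropies of random variables refer to $\tilde P$.

Let $\lambda_k$ be the law of $(\G[L],\F[L])$ under $\tilde P$, where $L$ is an independent uniform position. It is an average of joint types with $\delta\ge D$, so $\lambda_k\in\Lambda$ and $\delta(\lambda_k)\ge D$. By symmetry, both of its marginals equal $\gamma_k=\tilde E\gamma(\F)$. Also by symmetry, the $2n$ pairs $(\Psi(\F[L_\ell]),Y_\ell)$ and $(\Psi(\G[L_\ell]),Y_\ell)$ have a common law $\pi_k$ under $\tilde P$.

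\smallskip
\emph{Step 2: Compare with fresh sensors.}
Keep the two fields, but replace the observations by $n$ new observations of $\F$. This gives the law
$\tilde Q(\f,\g,\obs)=\tilde P(\f,\g)\prod_\ell p_{\f}(o_\ell)$,
under which each pair $(\Psi(\G[L_\ell]),Y_\ell)$ has law $Q^{\lambda_k}$. Hence
\begin{equation}\label{eq:chain}
\begin{aligned}
n\,D(\pi_k\|Q^{\lambda_k})
&\le\sum_{\ell=1}^n D(\tilde P_{\F\G O_\ell}\|\tilde Q_{\F\G O_\ell})
\ \le\ D(\tilde P\|\tilde Q)\\
&\le\tilde E\log\frac{P_{\F}(\F)}{\epsilon\,\tilde P(\F,\G)}
\ \le\ H(\G|\F)+\log\frac1\epsilon .
\end{aligned}
\end{equation}
The first inequality is data processing. The second applies, conditionally on $(\F,\G)$, the identity
\[
\textstyle D(\alpha\|\prod_\ell\beta_\ell)=\sum_\ell D(\alpha_\ell\|\beta_\ell)+D(\alpha\|\prod_\ell\alpha_\ell),
\]
valid for any law $\alpha$ with marginals $\alpha_\ell$. The third holds because \eqref{eq:dom} gives $\tilde P(\f,\g,\obs)\le\epsilon^{-1}P_{\F}(\f)\prod_\ell p_{\f}(o_\ell)$. The gap in the fourth is $D(\tilde P_{\F}\|P_{\F})\ge0$.

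To bound $H(\G|\F)$, order the positions and let $\G_{<v}$ denote the bits that precede $v$. Each position lies in $m$ windows, and conditioning reduces entropy. The chain rule therefore gives
\begin{equation}\label{eq:shearer}
\begin{aligned}
m\,H(\G|\F)&=\sum_h\sum_{v\in\mathcal S_{c,h}}H(G_v\,|\,\G_{<v},\F)
\ \le\ \sum_h H(\G[h]\,|\,\F)\\
&\le k^2H(\G[L]\,|\,\F[L])\ =\ k^2\big(H(\lambda_k)-H(\gamma_k)\big).
\end{aligned}
\end{equation}

\smallskip
\emph{Step 3: Pass to the limit.}
Along a subsequence, $\lambda_k$ tends to some $\lambda\in\Lambda$ with $\delta(\lambda)\ge D$, whose marginals both equal $\gamma=\lim\gamma_k$. By \eqref{eq:dom}, a bounded quantity that tends to $0$ in probability under $P$ has $\tilde P$-mean tending to $0$. We use this twice.

First, the distance from $\phi(\F)$ to $\Phi^*$ is such a quantity. As $\Phi^*$ is closed and convex, the limit $\lambda$ has $\phi_i=\phi_j\in\Phi^*$. Second, under $P$ and given $\F$, the pairs $(X_\ell,Y_\ell)$ are i.i.d.\ with law $P^{\gamma(\F)}$. So each entry of their empirical law differs from that of $P^{\gamma(\F)}$ by a quantity of mean square at most $1/n$. Taking $\tilde P$-means gives $\pi_k-P^{\gamma_k}\to0$, and thus $\pi_k\to P^\gamma$.

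Now combine \eqref{eq:chain} with \eqref{eq:shearer} and divide by $n$. Divergence is jointly lower semicontinuous, so
\begin{equation}\label{eq:limit}
m\,N(\lambda)\ \le\ R\,\big(H(\lambda)-H(\gamma)\big)\ =\ R\,\Delta(\lambda).
\end{equation}
The equality holds because $\phi_i=\phi_j$, which makes the brackets in \eqref{eq:denom} cancel. If $\delta(\lambda)>D$ and $\Delta(\lambda)>0$, then $C_{LB}(D)\le R/m$ and we are done.

\smallskip
\emph{Step 4: The boundary cases.}
If $\delta(\lambda)=D$ or $\Delta(\lambda)=0$, we perturb $\lambda$. Let $\lambda'$ be the law of $(t,u)$ in which $t$ has law $\gamma$, and $u$ is the complement of $t$ if $\delta(\lambda)<1$ and $u=t$ otherwise. Then $\lambda'\ne\lambda$. Pairing fields with their complements, or with themselves, shows that $\lambda'\in\Lambda$. For small $\theta>0$, the mixture $\lambda^\theta=(1-\theta)\lambda+\theta\lambda'\in\Lambda$ has first marginal $\gamma$ and $\delta(\lambda^\theta)>D$. Since $Q^{\lambda^\theta}\ge(1-\theta)Q^\lambda$, we have $N(\lambda^\theta)\le N(\lambda)+O(\theta)$.

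If $\Delta(\lambda)>0$, let $\theta\to0$. Then \eqref{eq:limit} and the continuity of $\Delta$ give $C_{LB}(D)\le R/m$. If $\Delta(\lambda)=0$, then \eqref{eq:limit} shows that $N(\lambda)=0$ and that $u$ is a function of $t$ under $\lambda$, as it is under $\lambda'$. The two functions differ with some probability $a>0$, so $\Delta(\lambda^\theta)=aH_2(\theta)+O(\theta)$. Because $H_2(\theta)/\theta\to\infty$, this is positive for small $\theta$ and $N(\lambda^\theta)/\Delta(\lambda^\theta)\to0$. Hence $C_{LB}(D)=0\le R/m$. \hfill$\blacksquare$

\medskip
Sensors of range zero need no separate argument. Write $\mu$ for a joint type of quintuplets, and let $\Lambda_1$ be the set $\Lambda$ for $c=1$. The next statement is Theorem~2 of \cite{RNK05}, with the same correction and an extra factor of $5$.

\begin{theorem}[Pairwise MRF, $c=0$]\label{thm:zero}
For the field \eqref{eq:mrf}, any typical set $\Phi^*$ and any $D\in[0,1]$,
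\[
C(D)\ \ge\ 5\,\inf_{\mu}\ \frac{D(P^{\gamma_i}\|Q^{\lambda})}{H(\mu)+D(\phi_i\|q)-D(\phi_j\|q)-H(\phi_j)} .
\]
Here $\phi_i,\phi_j$ are the marginals of $\mu$, and $\lambda$ is the law of its two center bits, with first marginal $\gamma_i$. The infimum is over those $\mu\in\Lambda_1$ that have $\phi_i\in\Phi^*$, $\delta(\lambda)>D$ and a positive denominator.
\end{theorem}

\noindent\emph{Proof.}
A sensor of range $0$ is a sensor of range $1$ whose function ignores the four neighbors. Apply Theorem~\ref{thm:main} with $m=5$. At range $1$ the sensor type is the field type, so $-H(\gamma_i)$ and $H(\phi_i)$ cancel in \eqref{eq:denom}. \hfill$\blacksquare$

\section{Capacity Bound Examples}\label{sec:examples}

The two examples below are not needed for the proofs above.

\emph{The factor $m$ is sharp.}
Let all fields be equally likely, so that $q$ is uniform and is the typical type, and take $\Phi^*=\{q\}$. Let a sensor of range $c\ge1$ report its center bit without noise. Consider an admissible $\lambda$ and put $\delta=\delta(\lambda)$. The event $x=y$ has probability $1$ under $P^{\gamma_i}$ and $1-\delta$ under $Q^\lambda$, so $N(\lambda)\ge-\log(1-\delta)\ge\delta\log e$. The two patterns disagree in each of their $m$ coordinates with probability $\delta$, so $\Delta(\lambda)\le mH_2(\delta)\le m\delta\log(e/\delta)$.

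In the other direction, any decoder misses a bit at which no sensor is located with probability $1/2$. The expected fraction of errors is thus at least $\frac12(1-k^{-2})^n\to\frac12e^{-1/R}$, and it is at most $D+P_e$. For $0<D<1/2$ we obtain
\[
\frac1{\ln(e/D)}\ \le\ m\,C_{LB}(D)\ \le\ C(D)\ \le\ \frac1{\ln(1/(2D))}.
\]
The ratio of the outer terms tends to $1$ as $D\to0$. So no larger constant can replace $m$ in Theorem~\ref{thm:main}.

\medskip
\emph{The typical type cannot be replaced by $q$.}
In every field type, the center bit and each neighboring bit have the same law. The distribution $q$ need not have this property. In the one-parameter family plotted in \cite{RNK05}, these bits equal $0$ with $q$-probabilities $p$ and $p^2+(1-p)^2$. So for $0<p<1$, the type $q$ is typical only at $p=1/2$.

The identification can also make the conclusion false. Take $c=1$, $D=1/4$ and a constant sensing function. For small $\eta>0$, set
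\[
P_{F|F'}(0|0)=\eta,\qquad P_{F|F'}(1|1)=\tfrac12,\qquad P_F(1)=16\eta^4P_F(0).
\]
Suppose that $s$ neighbors in a quintuplet differ from its center. Up to a common constant, its weight under $q$ is $(2\eta)^{-s}$ if the center is $0$, and $(2-2\eta)^s$ if the center is $1$. Each edge with unequal ends therefore contributes the factor $(1-\eta)/\eta$ to \eqref{eq:mrf}, and a field is exactly as likely as its complement. The observations are independent of the field, and every estimate differs from a field or from its complement in at least $k^2/2$ positions. Hence $P_e\ge1/2$ for every decoder, and $C(1/4)=0$.

Since $H(\lambda)-H(\gamma_i)\le H(\phi_j)$ when $c=1$, the denominator printed in \cite{RNK05} satisfies
\begin{equation}\label{eq:printed}
H(\lambda)-H(\gamma_i)+H(\phi^*)-D(\phi_j\|q)-H(\phi_j)\ \le\ 5-D(\phi_j\|q).
\end{equation}
As $\eta\to0$, the law $q$ concentrates on the quintuplet $t^\circ$ with center $0$ and all neighbors $1$. Let $\lambda$ be any distribution with $\phi_i=q$ and $\delta(\lambda)>1/4$. The center is $1$ with probability at least $1/4-o(1)$ under $\phi_j$, but with probability $o(1)$ under $q$. So $D(\phi_j\|q)\to\infty$ uniformly in $\lambda$, and for small $\eta$ every printed denominator is negative. The argument of \cite{RNK05} declares $R$ achievable when each numerator exceeds $R$ times its denominator. It would therefore declare every rate achievable, although none is.

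Using the true typical type while still omitting $D(\phi^*\|q)$ does not help. Every $\lambda\in\Lambda$ has $\phi_j(t^\circ)\le1/2$, because its center and neighboring bits have the same law. So \eqref{eq:printed} is again negative throughout for small $\eta$.

Finally, one could read the printed bound as a minimum of signed ratios over all distributions $\lambda$ with $\phi_i=q$ and $\delta(\lambda)>D$. For $D<1$ it then has content only when $q$ is uniform, a case that Theorem~\ref{thm:main} covers. To see this, let $u$ be a function of $t$ whose quintuplet has the opposite center and, subject to that, the least weight under $q$. Then $\delta(\lambda)=1$. If $\nu$ is the law of the center under $q$, the printed denominator is at most
\[
H(q)+\sum_{b}\nu(b)\log\frac{\nu(1-b)}{16}\ \le\ \sum_b\nu(b)\log\frac{\nu(1-b)}{\nu(b)}\ \le\ 0,
\]
and both inequalities are equalities only for uniform $q$. For every other $q$, the signed minimum is at most zero.

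\end{document}
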